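# WEIGHTED ARROW-TYPE MULTIPLIERS ESTIMATES FOR NONLINEAR CONIC PROGRAMS: A CLASSIFICATION OF THE ADMISSIBLE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differentiable exact penalty function of Fukuda, Silva, and Fukushima for second-order cone programs rests on a least squares multipliers estimate, formed from the arrow matrix and a scalar weight. We determine how far this construction reaches when the arrow matrix may be replaced by any affine matrix function, and the weight by any nonnegative function. For a proper cone, some such estimate recovers the multipliers of all nondegenerate problems if and only if the cone is isomorphic to a symmetric cone, a one-sided root-determinant cone, or one of four exceptional cones of dimensions 5, 8, 14, and 26. For products of these cones, we obtain a continuously differentiable penalty function that is exact under nondegeneracy, provided that minimizers exist and stay bounded. We also consider nondegenerate reformulations that create no false KKT points. The nonsymmetric cones in the list have none over symmetric cones, and a cone in $\mathbb R^4$ defined by two second-order cone constraints has none over any product of the listed cones.

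**Key words.** nonlinear conic program, exact penalty function, multipliers estimate, nondegeneracy, symmetric cone, automorphism group

**AMS subject classifications.** 90C30, 90C46, 52A20, 17C50

## 1. Introduction.

This paper concerns the *nonlinear conic program*

$$\text{(CP)}\qquad \min\ f(x)\quad\text{subject to}\quad g(x)\in\mathcal K,$$

with $f\colon\mathbb R^n\to\mathbb R$ and $g\colon\mathbb R^n\to\mathbb R^m$ of class $C^2$, and $\mathcal K\doteq K_1\times\cdots\times K_r\times\{0\}^p$. Each $K_i$ is a *proper* cone: closed, convex, pointed, and with nonempty interior. The last factor carries the equality constraints.

For nonlinear programming, Di Pillo and Grippo [4] obtained a differentiable exact penalty function by substituting the multipliers estimate of Glad and Polak [9] into the augmented Lagrangian. Lucidi [18] added a weighted term to the estimate, so that regularity is needed only at feasible points. Fukuda, Silva, and Fukushima [8] carried both ideas to second-order cones. For a single cone $K$, their estimate solves

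$$\min_\lambda\ \|\nabla f(x)-Jg(x)^\top\lambda\|^2+\|B(g(x))\lambda\|^2+\beta(g(x))\|\lambda\|^2,\tag{1.1}$$

where $B$ is a multiple of the arrow matrix and $\beta$ is a multiple of the squared distance to $K$. Their theory depends on the fact that, at a nondegenerate KKT point, the multiplier is the only solution of (1.1).

Semidefinite versions of this construction appear in [5, 7, 11]. All these cones are symmetric, and $B$ comes from a Jordan product. Xiao, Tang, Wang, and Toh [27] treat general convex sets by means of a matrix function attached to the set, but the set remains as a constraint in their penalty problem. The bilinear identities satisfied by complementary pairs of a general cone were studied in [10, 21], mainly through their number. As we will see, this number does not decide whether (1.1) works. Our question is also related to cones whose automorphism group has orbits of codimension one, which were classified in dimension three in [13] and in dimension four in [25].

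Here we find all proper cones for which (1.1) works with some affine $B$ and some $\beta\ge0$. One might expect only the symmetric cones. However, the weight need not vanish in the interior of $K$, and this admits two further families. The first consists of cones such as

$$\{(U,z)\colon U\succeq0,\ 0\le z\le(\det U)^{1/k}\}\quad\text{and}\quad\{(u,z)\colon u\ge0,\ 0\le z\le u_1^{\theta_1}\cdots u_k^{\theta_k}\},$$

where $U$ is $k\times k$ and the $\theta_i>0$ sum to one. The second has four members: the cone of positive semidefinite $3\times3$ Hankel matrices, and its analogues over the complex numbers, quaternions, and octonions. Our main result is that there are no others, in any dimension.

We also show that auxiliary variables cannot reduce the new cones to symmetric ones, if the reformulation must be nondegenerate and free of false KKT points. Under the same requirement, some second-order cone constraints remain out of reach of the whole list. The classification concerns estimates of the form (1.1) with $B$ affine. It does not exclude differentiable exact penalties of other forms, and we do not study convergence rates.

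We write $Jg$ for the Jacobian of $g$ and $P_C$ for the projection onto a closed convex cone $C$. The dual cone, interior, relative interior, and boundary of $C$ are $C^*$, $\operatorname{int}C$, $\operatorname{ri}C$, and $\operatorname{bd}C$. Isomorphisms of cones are linear.

Section 2 collects facts about cones. Section 3 reduces the question to a condition on automorphisms and constructs the new estimates. Exactness is proved in section 4 and the classification in section 5. Section 6 deals with reformulations.

## 2. Preliminaries.

For a closed convex cone $K$ in $V\doteq\mathbb R^m$ and $y\in K$, let

$$D(y)\doteq K^*\cap y^\perp,\qquad S(y)\doteq\operatorname{span}D(y),\qquad T(y)\doteq S(y)^\perp.$$

Thus $T(y)$ is the lineality space of the tangent cone at $y$. A subscript indicates the cone when necessary. We call $y$ *smooth* if $\dim S(y)=1$. For a proper cone $K$, let $G$ be the identity component of its automorphism group, and let $\mathfrak g$ be the Lie algebra of $G$. It consists of the matrices $X$ with $e^{tX}K=K$ for all $t\in\mathbb R$. We put $\mathfrak gv\doteq\{Xv\colon X\in\mathfrak g\}$.

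LEMMA 2.1. *Let $K$ be a proper cone.*

(a) *The velocity at $y$ of a differentiable curve in $K$ passing through $y$ belongs to $T(y)$. If $y'\in K$ and $y-\varepsilon y'\in K$ for some $\varepsilon>0$, then $y'\in T(y')\subseteq T(y)$.*

(b) *$X\in\mathfrak g$ if and only if $Xy\in T(y)$ for all $y\in K$.*

(c) *For $X\in\mathfrak g$, the largest real part $\rho$ of an eigenvalue is an eigenvalue with an eigenvector in $K$. If $X$ is symmetric, the orthogonal projector onto this eigenspace maps $K$ into $K$.*

(d) *$G$ acts properly on $\operatorname{int}K$, so interior points have compact stabilizers. If a subalgebra $\mathfrak h\subseteq\mathfrak g$ satisfies $\mathfrak hv=V$ for some $v\in V$, then the group it generates is transitive on $\operatorname{int}K$.*

(e) *The hyperplanes $T(y)$, with $y$ smooth, have intersection $\{0\}$.*

*Proof.* In (a), each $\lambda\in D(y)$ is minimized along the curve at $y$, and $D(y)\subseteq D(y')$. For (b) and the first part of (c), see [23]. The projector in (c) is $\lim_{t\to\infty}e^{t(X-\rho I)}$.

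For (d), the sets $\{v\colon u\pm v\in K\}$, $u\in\operatorname{int}K$, are the unit balls of a continuous $G$-invariant Finsler metric, which gives properness. The condition $\mathfrak hv=V$ holds on a dense set, so there is an open orbit in $\operatorname{int}K$. An open orbit of a group of isometries is also closed.

Finally, (e) holds because $K$ is pointed and is the intersection of its supporting half-spaces at smooth points [20, Theorem 18.8]. ∎

A proper cone is *symmetric* if it is self-dual for some inner product and $G$ is transitive on its interior. We use the following facts from [6]. Such a cone is the cone of squares of a Euclidean Jordan algebra with identity $e$, and all its faces are exposed. The skew elements of $\mathfrak g$ annihilate $e$, and the symmetric ones are the operators $\operatorname{Arw}(a)\colon v\mapsto a\circ v$. For $y\in K$ we have $S(y)=\ker\operatorname{Arw}(y)$, and therefore

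$$T(y)=\{\operatorname{Arw}(a)y\colon a\in V\}=\mathfrak gy.\tag{2.1}$$

If the algebra is simple of rank $k$, then $\det^{1/k}$ is concave on $K$, and

$$\det(Av)=(\operatorname{Det}A)^{k/m}\det v\qquad(A\in G),\tag{2.2}$$

where $\det$ is the Jordan determinant and $\operatorname{Det}$ is the determinant of a linear map.

## 3. Construction of the multipliers estimates.

A *KKT pair* of (CP) is a pair $(x,\lambda)$ with $g(x)\in\mathcal K$, $\lambda\in D(g(x))$, and $\nabla f(x)=Jg(x)^\top\lambda$. The standing assumption of [8] takes the following form.

*Assumption* 3.1. Every feasible point $x$ is *nondegenerate*, meaning that $Jg(x)\mathbb R^n+T(g(x))=\mathbb R^m$. Equivalently, $Jg(x)^\top$ is injective on $S(g(x))$.

Nondegeneracy implies Robinson's constraint qualification, so every local solution is then a KKT point [1].

DEFINITION 3.2. *A proper cone $K\subset\mathbb R^m$ is* admissible *if there are an integer $q$, an affine mapping $B\colon\mathbb R^m\to\mathbb R^{q\times m}$, and a function $\beta\colon\mathbb R^m\to[0,\infty)$ with the following property. For every problem* (CP) *with $\mathcal K=K$ that satisfies Assumption* 3.1*, and every KKT pair $(x,\lambda^*)$, the only solution of* (1.1) *is $\lambda^*$.*

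No regularity of $\beta$ is required. We write $Q(y)\doteq B(y)^\top B(y)+\beta(y)I$.

PROPOSITION 3.3. *A proper cone $K$ is admissible if and only if*

$$\mathfrak gy=T(y)\quad\text{for all }y\in\operatorname{bd}K.\tag{3.1}$$

*In that case, one can choose $B$ linear and $\beta$ of class $C^1$ so that $\ker Q(y)=S(y)$ for all $y\in K$.*

*Proof.* Let $K$ be admissible. Take $y\in\operatorname{bd}K$, $\lambda^*\in D(y)$, and an orthogonal projector $P$ with $\ker P\cap S(y)=\{0\}$. Consider

$$g(x)\doteq y+Px+\|x\|^2x,\qquad f(x)\doteq\langle\lambda^*,g(x)\rangle+\|x\|^2.\tag{3.2}$$

Since $Jg(0)=P$ and $Jg(x)$ is positive definite for $x\ne0$, Assumption 3.1 holds. The origin is the unique global solution, with multiplier $\lambda^*$. There, the objective of (1.1) is $\|P(\lambda-\lambda^*)\|^2+\langle\lambda,Q(y)\lambda\rangle$, and optimality of $\lambda^*$ gives $Q(y)\lambda^*=0$. Hence $\beta(y)=0$ and $S(y)\subseteq\ker B(y)$. For $y=0$, this shows that $B$ is linear.

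If $\nu\in\ker B(y)\setminus S(y)$, we may take $\ker P=\mathbb R\nu$, and then $\lambda^*+\nu$ is a second solution. Thus $\ker B(y)=S(y)$. Write the rows of $B(y)$ as $(X_iy)^\top$. The vectors $X_iy$ span $T(y)$ at every boundary point, so $X_i\in\mathfrak g$ by Lemma 2.1(b), and (3.1) follows.

Conversely, assume (3.1). Let the rows of $B(y)$ be $(X_iy)^\top$ for a basis $\{X_i\}$ of $\mathfrak g$, and let $\beta\ge0$ be a smooth function with zero set $\operatorname{bd}K$. Then $\ker Q(y)=S(y)$ on $K$. At a nondegenerate KKT point, the objective of (1.1) vanishes at the multiplier. It is strictly convex, because $Jg(x)^\top$ is injective on $\ker Q(g(x))$. ∎

By (2.1), symmetric cones are admissible. We now introduce the other two families.

DEFINITION 3.4. (a) *Let $F\doteq F_1\times\cdots\times F_k$, where $F_i$ is an irreducible symmetric cone of rank $r_i$. Let $\theta_i>0$ satisfy $\sum_ir_i\theta_i=1$. The associated (one-sided)* root-determinant cone *is*

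$$\{(u,z)\colon u\in F,\ 0\le z\le\chi(u)\},\qquad\chi(u)\doteq\prod_{i=1}^k(\det u_i)^{\theta_i}.$$

(b) *For $d=1,2,4,8$, let $\mathbb F$ be $\mathbb R,\mathbb C,\mathbb H,\mathbb O$, respectively. Let $\mathcal C$ be the cone of squares in the Jordan algebra of Hermitian $3\times3$ matrices over $\mathbb F$. The* exceptional cone *$\mathcal E_d$ is*

$$\mathcal E_d\doteq\{Y\in\mathcal C\colon Y_{22}=\operatorname{Re}Y_{13}\}.$$

The function $\chi$ is a weighted geometric mean of concave functions, so the cones in (a) are proper. The hyperplane in (b) meets $\operatorname{int}\mathcal C$, so $\mathcal E_d$ is a proper cone in a space of dimension $3d+2$.

PROPOSITION 3.5. *The root-determinant cones and the exceptional cones are admissible.*

*Proof.* Let $K$ be a root-determinant cone. By (2.2), each automorphism in the identity component for $F$ multiplies $\chi$ by a constant, and so it extends to $K$. If $y=(u,0)$, then $K\subseteq F\times\mathbb R_+$ and (2.1) give $T(y)\subseteq T_F(u)\times\{0\}\subseteq\mathfrak gy$. Every other boundary point is $y=(u,\chi(u))$ with $u\in\operatorname{int}F$. There, $\dim\mathfrak gy\ge\dim F\ge\dim T(y)$. This proves (3.1).

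Now write $\mathcal E_d=\mathcal C\cap j^\perp$, where $j\doteq E_{22}-\frac12(E_{13}+E_{31})$ and the $E_{ik}$ are matrix units. The signature of $j$ is $(+,+,-)$. Fix $s\in\{1,2\}$ and consider the pairs $(y,j')$ such that $y\in\mathcal C$ has rank $s$, $j'$ has this signature, and $\langle y,j'\rangle=0$. We claim that any two such pairs are related by a map $(y,j')\mapsto(Ay,\tau A^{-\top}j')$, where $\tau>0$ and $A$ is an automorphism of $\mathcal C$.

These automorphisms preserve signatures, and they are transitive on the set $\mathcal O_s$ of elements of $\mathcal C$ of rank $s$. They include the Jordan automorphisms, which are transitive on Jordan frames. They also include positive scalings of a row and its column, and the addition of a multiple of one row to another followed by the conjugate column operation. All of this holds for $\mathbb O$ as well [6, Chapters IV and VI].

If $s=1$, we may take $y=E_{11}$, so $j'_{11}=0$. We then use only operations on $j'$ that do not affect the $(1,1)$ entry. The first row of $j'$ is nonzero, and operations on the indices $2,3$ make it $(0,0,1)$. Adding multiples of this row to the others clears $j'_{23}$ and $j'_{33}$. The signature forces $j'_{22}>0$, and scaling gives $j'=E_{22}+E_{13}+E_{31}$.

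If $s=2$, we may take $y=E_{11}+E_{22}$. A Jordan automorphism fixing $y$ makes the leading $2\times2$ block of $j'$ equal to $\operatorname{diag}(t,-t)$, with $t\ge0$. Here $t\ne0$, because $\det j'\ne0$. Adding multiples of the first two rows to the third and scaling, we reach $j'=\operatorname{diag}(1,-1,1)$. The claim is proved.

Consequently, the automorphisms of $\mathcal C$ that preserve $\mathcal E_d$ are transitive on $\mathcal O_s\cap j^\perp$. For $y\in\mathcal O_s$, all elements of $S_{\mathcal C}(y)$ are singular, so $j\notin S_{\mathcal C}(y)$. Hence $\mathcal O_s\cap j^\perp$ is a transversal intersection, with tangent space $T_{\mathcal C}(y)\cap j^\perp$. This space contains $T_{\mathcal E_d}(y)$, and (3.1) follows. ∎

The estimates can be made explicit. For a root-determinant cone with the trace inner product, we may take

$$B(u,z)(\lambda,\mu)\doteq\big[u_i\circ\lambda_i+\theta_iz\mu\,e_i\big]_{i=1}^k,\qquad\beta(u,z)\doteq z^2\Big(\prod_i|\det u_i|^{N\theta_i}-|z|^N\Big)^2,$$

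where $e_i$ is the identity of the $i$th algebra and $N\theta_i>1$ for all $i$. For $\mathcal E_d$, we may take $\beta\doteq\det^2$. For $\mathcal E_1$, the rows of $B$ are the four bilinear relations of the moment cone found in [21].

The next result will be used in sections 5 and 6.

LEMMA 3.6. *Let $K$ be an exceptional cone or a root-determinant cone of dimension at least three.*

(a) *For $y\in K\setminus\{0\}$, every face of the cone $D(y)$ is exposed in $D(y)$.*

(b) *$K^*$ has a face that is not exposed. In particular, $K$ is not symmetric.*

*Proof.* (a) Since $j^\perp$ meets $\operatorname{int}\mathcal C$, the cone $\mathcal E_d^*$ is the image of $\mathcal C$ modulo $\mathbb Rj$. As $j\notin S_{\mathcal C}(y)$, the cone $D(y)$ is isomorphic to the face $D_{\mathcal C}(y)$ of $\mathcal C$.

For a root-determinant cone, let $y=(u,z)$. If $u\in\operatorname{int}F$, then $\dim D(y)\le1$. Otherwise $z=0$, and we claim that $D(y)=D_F(u)\times\mathbb R_+$. Only the sign of $\mu$ for $(\lambda,\mu)\in D(y)$ needs proof. It follows from $\langle\lambda,e\rangle+\mu\chi(e+tu)\ge0$ as $t\to\infty$.

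(b) It suffices to find $\lambda,\lambda'\in K^*$ such that, on $K$, the functional $\lambda'$ vanishes wherever $\lambda$ does, but is not bounded by a multiple of $\lambda$. Then $\lambda'$ lies in every exposed face containing $\lambda$, but not in the smallest face containing $\lambda$.

For $\mathcal E_d$, take the functionals $Y_{33}$ and $Y_{22}$. At $Y=vv^\top$ with $v=(1,t,t^2)$, their values are $t^4$ and $t^2$. For a root-determinant cone, take $\langle a,u\rangle$ and $z$, where $a$ is a primitive idempotent of the first factor. At $u=e-a+ta$ and $z=\chi(u)$, their values are $t$ and $t^{\theta_1}$, and $\theta_1<1$. In both cases, let $t\downarrow0$. ∎

## 4. Exactness results.

In this section, the factors $K_i$ of $\mathcal K$ are admissible and Assumption 3.1 holds. The argument follows [8, section 4], with the kernel identity of Proposition 3.3 in place of the Jordan product. Take $Q_i$ for $K_i$ from that proposition, and let

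$$Q(y)\doteq\operatorname{diag}\big(Q_1(y_1),\dots,Q_r(y_r),0\big)+\operatorname{dist}(y,\mathcal K)^2I.$$

This $C^1$ matrix function is positive definite outside $\mathcal K$, and it has kernel $S(y)$ for $y\in\mathcal K$. Therefore,

$$\lambda(x)\doteq\big(Jg(x)Jg(x)^\top+Q(g(x))\big)^{-1}Jg(x)\nabla f(x)\tag{4.1}$$

is of class $C^1$ on $\mathbb R^n$, and it equals the multiplier at each KKT point. For $c>0$, define the $C^1$ function

$$w_c(x)\doteq f(x)+\frac1{2c}\Big(\|P_{\mathcal K^*}(\lambda(x)-cg(x))\|^2-\|\lambda(x)\|^2\Big).$$

THEOREM 4.1. *Suppose that each $K_i$ is admissible and that Assumption* 3.1 *holds.*

(a) *We have $w_c\le f$ on the feasible set. At KKT points, $w_c=f$ and $\nabla w_c=0$.*

(b) *For each feasible $\hat x$, there are $\hat c,\delta>0$ such that, if $c\ge\hat c$, $\|x-\hat x\|\le\delta$, and $\nabla w_c(x)=0$, then $(x,\lambda(x))$ is a KKT pair. If such an $x$ is a local minimizer of $w_c$, it is a local solution of* (CP).

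(c) *Suppose that* (CP) *has a solution, and that for all large $c$ the global minimizers of $w_c$ exist and lie in a fixed bounded set. Then, for all large $c$, they are exactly the global solutions of* (CP).

*Proof.* We omit the argument $x$ and put $y_c\doteq P_{\mathcal K^*}(\lambda/c-g)-\lambda/c$. Then

$$\nabla w_c=\nabla f-Jg^\top\lambda+(J\lambda-cJg)^\top y_c.\tag{4.2}$$

By Moreau's decomposition, $\tilde y\doteq g+y_c$ equals $P_{\mathcal K}(g-\lambda/c)$, and $\lambda+cy_c\in D(\tilde y)$. Also, $y_c=0$ if and only if $g\in\mathcal K$ and $\lambda\in D(g)$. This gives the assertions of (a) at KKT points. The inequality in (a) holds because $P_{\mathcal K^*}$ is nonexpansive and vanishes on $-\mathcal K$.

For (b), note that $Jg(\nabla f-Jg^\top\lambda)=Q(g)\lambda$ by (4.1), and that $Q(\tilde y)(\lambda+cy_c)=0$. So (4.2) yields

$$Jg\nabla w_c=-c\big(JgJg^\top+Q(\tilde y)\big)y_c+\big(Q(g)-Q(\tilde y)\big)\lambda+JgJ\lambda^\top y_c.$$

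As $x\to\hat x$ and $c\to\infty$, we have $\tilde y\to g(\hat x)$, so the first matrix in parentheses tends to a positive definite one. The last two terms are $O(\|y_c\|)$, uniformly in large $c$. Hence $\nabla w_c=0$ forces $y_c=0$, and then (4.2) gives the KKT conditions. The claim on local minimizers follows from (a).

For (c), let $f^*$ be the optimal value. Suppose that $c_k\to\infty$ and that $x^k$ minimizes $w_{c_k}$ without solving (CP). We may assume $x^k\to\hat x$. By (a), $w_{c_k}(x^k)\le f^*$. Dividing by $c_k$ and taking limits gives $P_{\mathcal K^*}(-g(\hat x))=0$, so $\hat x$ is feasible. By (b), $x^k$ is a KKT point for large $k$, and $f(x^k)=w_{c_k}(x^k)\le f^*$. This is a contradiction. Thus, for large $c$, all minimizers of $w_c$ solve (CP) and $\min w_c=f^*$. By (a), every solution attains this value. ∎

## 5. Classification of the admissible cones.

Throughout this section, $K\subset V$ is a proper cone satisfying (3.1), and "invariant" means invariant under $\mathfrak g$. For the standard theory of Lie algebras and restricted roots, see [2, 15].

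LEMMA 5.1. (a) *Let $X\in\mathfrak g$ be nilpotent, let $u\in K$ satisfy $Xu\ne0$, and let $k$ be the largest integer with $y\doteq X^ku\ne0$. Then $k$ is even, $y\in\operatorname{bd}K$, and $X^{k-1}u\in T(y)$.*

(b) *No nonzero ideal of $\mathfrak g$ consists of nilpotent matrices. Hence $\mathfrak g=\mathfrak s\oplus\mathfrak z$, where $\mathfrak s$ is semisimple and $\mathfrak z$ is the center.*

*Proof.* (a) The polynomial curve $k!\,t^ke^{X/t}u=y+ktX^{k-1}u+\cdots$ lies in $K$ for $t>0$ and in $(-1)^kK$ for $t<0$. Since $K$ is closed and pointed, $k$ is even, and Lemma 2.1(a) applies. The point $y$ is not interior, because it is fixed by the unbounded group $e^{tX}$.

(b) Let $\mathfrak n\ne0$ be such an ideal. The subspace $W\doteq\{v\colon\mathfrak nv=0\}$ is invariant and differs from $V$. By Engel's theorem, each vector $v$ has a finite *depth*, the least $i$ with $\mathfrak n^iv=0$. Choose $u\in K\setminus W$ of least depth, and $X\in\mathfrak n$ with $Xu\ne0$. The point $y$ from (a) has smaller depth, so $y\in W$. By (3.1), $X^{k-1}u\in\mathfrak gy\subseteq W$, which contradicts $X^ku\ne0$.

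If $\mathfrak r$ is the radical of a linear Lie algebra $\mathfrak g$, then the ideal $[\mathfrak g,\mathfrak r]$ consists of nilpotent matrices [2, Chapter I, section 5.3]. So here the radical is central. ∎

Fix a Cartan decomposition $\mathfrak s=\mathfrak k\oplus\mathfrak p'$, and put $\mathfrak p\doteq\mathfrak p'\oplus\mathfrak z$. Every finite-dimensional real $\mathfrak s$-module has an inner product for which $\mathfrak k$ is skew and $\mathfrak p'$ is symmetric. Hence, if $\mathfrak z$ is diagonalizable over $\mathbb R$ on a $\mathfrak g$-module, there is an inner product for which $\mathfrak k$ is skew and $\mathfrak p$ is symmetric. We call it *adapted*. The passage from a transitive reductive group to self-duality in the next lemma is classical; see [26].

LEMMA 5.2. *Let $G$ act linearly on a space $U$, preserving a proper cone $C$, and suppose that $\mathfrak gu=U$ for some $u$. Then $G$ is transitive on $\operatorname{int}C$, $\mathfrak z$ is diagonalizable over $\mathbb R$ on $U$, and $C$ is symmetric. For a suitable Jordan product with cone of squares $C$, every $\operatorname{Arw}(a)$ is induced by an element of $\mathfrak g$, and the simple ideals are irreducible invariant subspaces.*

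*Proof.* Transitivity is Lemma 2.1(d). Let $Z\in\mathfrak z$ and $u\in\operatorname{int}C$, and choose $\tau$ with $\tau u\pm Zu\in C$. Applying $G$ and taking limits gives $\tau y\pm Zy\in C$ for all $y\in C$. So every extreme ray consists of eigenvectors of $Z$, and $Z$ is diagonalizable.

In an adapted inner product, $G$ also preserves $C^*$. The interiors of $C$ and $C^*$ intersect, by separation, and each is an orbit by Lemma 2.1(d). Thus $C=C^*$. In the associated Jordan algebra, $\mathfrak ke=0$, so $\mathfrak pe=U$, and $\mathfrak p$ induces all the operators $\operatorname{Arw}(a)$. Simple ideals are irreducible under these operators, and they are preserved by the connected group $G$. ∎

If $\mathfrak gv=V$ for some $v$, then $K$ is symmetric by this lemma. Until Theorem 5.8, we therefore assume that

$$\mathfrak gv\ne V\quad\text{for all }v\in V.\tag{5.1}$$

Then $m\ge3$. By (3.1), $\dim\mathfrak gv=m-1$ at smooth boundary points, and hence on a dense subset of $V$.

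LEMMA 5.3. *Let $W$ be an invariant subspace with $\{0\}\ne W\ne V$.*

(a) *$W$ does not meet $\operatorname{int}K$.*

(b) *If $K\cap W$ spans $W$, then Lemma* 5.2 *applies to $K\cap W$ and to the closure of the image of $K$ in $V/W$.*

*Proof.* (a) Suppose $u\in W\cap\operatorname{int}K$. By the slice theorem for proper actions [19], the codimensions of the orbits near $u$ are those of the orbits of the compact stabilizer $G_u$ in $V/\mathfrak gu$. If $\mathfrak gu\ne W$, this quotient splits into two nonzero $G_u$-invariant subspaces. Invariant norms of the two components are constant on orbits, so all orbits have codimension at least two. This is impossible, so $\mathfrak gu=W$. Lemma 5.2 now applies to $K\cap W$, whose identity $e$ lies in $\operatorname{int}K$.

Suppose $\dim W\ge2$. Choose an idempotent $a\ne0,e$, and $X\in\mathfrak g$ inducing $\operatorname{Arw}(a)$ on $W$. Then $\exp(-tX)e=\exp(-t)a+(e-a)$. For $\lambda\in D(e-a)$, the vector $\exp(-tX^\top)\lambda$ lies in $K^*$, and its inner product with $e$ is $\exp(-t)\langle\lambda,a\rangle$. Since $e$ is interior, its norm is $O(\exp(-t))$ as $t\to\infty$. By linearity, this holds for all $\lambda\in S(e-a)$. By (3.1), $S(e-a)=(\mathfrak g(e-a))^\perp\supseteq W^\perp$.

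Thus $\exp(-tX^\top)$ has norm $O(\exp(-t))$ on $W^\perp$, a subspace that it preserves. Exchanging $a$ and $e-a$ gives the same bound for $\exp(-t(I-X^\top))$. The product of these two operators is $\exp(-t)I$, a contradiction.

If $\dim W=1$, then $G=\mathbb R_{++}G_u$. The orbit of a smooth point is then open and closed in the connected manifold $\operatorname{bd}K\setminus\{0\}$. In a $G_u$-invariant inner product, all boundary rays therefore make the same angle with $u$. So $K$ is isomorphic to a second-order cone, contrary to (5.1).

(b) Let $y\in\operatorname{ri}(K\cap W)$. By (a), it is a boundary point, and so

$$W\subseteq T(y)=\mathfrak gy\subseteq W.$$

This proves the first assertion. It also shows that $K^*\cap W^\perp=D(y)$ spans $W^\perp$, so the cone in $V/W$ is proper. By Lemma 2.1(e), there is a smooth $y'$ with $W\not\subseteq T(y')=\mathfrak gy'$. Then $\mathfrak gy'+W=V$, as required. ∎

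LEMMA 5.4. *Every $Z\in\mathfrak z$ is diagonalizable over $\mathbb R$ on $V$.*

*Proof.* Let $Z$ be nonscalar, and let $\rho_\pm$ be the extreme real parts of its eigenvalues. By Lemma 2.1(c), the invariant subspaces $W_\pm\doteq\operatorname{span}(K\cap\ker(Z-\rho_\pm I))$ are nonzero. By Lemmas 5.3(b) and 5.2, $Z$ is diagonalizable over $\mathbb R$ on $V/W_\pm$. In particular, its spectrum is real. If $\rho_+=\rho_-$, then $Z-\rho_+I$ is a nonzero nilpotent central element, contrary to Lemma 5.1(b). Otherwise, $V$ embeds in $V/W_+\oplus V/W_-$. ∎

From now on, $V$ carries an adapted inner product; the spaces $T(y)$ do not depend on this choice. Orthogonal complements of invariant subspaces are invariant. Averaging over the orthogonal elements of $G$ gives $e_0\in\operatorname{int}K$ with $\mathfrak ke_0=0$. Since its stabilizer is compact, $X\mapsto Xe_0$ is injective on $\mathfrak p$. By (5.1),

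$$\dim\mathfrak p\le m-1.\tag{5.2}$$

Let $\mathfrak a'\subseteq\mathfrak p'$ be maximal abelian, and let $\mathfrak a\doteq\mathfrak a'\oplus\mathfrak z$. Denote the restricted root system by $\Sigma$ and the root spaces by $\mathfrak g_\gamma$. A generic $H\in\mathfrak a$ defines positive roots and a decomposition $\mathfrak g=\mathfrak n_-\oplus\mathfrak m\oplus\mathfrak a\oplus\mathfrak n_+$, where $\mathfrak m$ is the centralizer of $\mathfrak a$ in $\mathfrak k$.

The top eigenspace of $H$ is a weight space $V_\Lambda$, with $\Lambda$ dominant. By Lemma 2.1(c) and averaging, it contains a nonzero $y_1\in K$ with $\mathfrak my_1=0$. Also, $\mathfrak n_+y_1=0$. So the invariant subspace generated by $y_1$ is obtained by applying $\mathfrak n_-$ repeatedly, and it meets $V_\Lambda$ only in $\mathbb Ry_1$. This subspace is irreducible, because in any invariant splitting of it one summand must contain $y_1$.

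PROPOSITION 5.5. *If $V$ is reducible, then $K$ is isomorphic to a root-determinant cone.*

*Proof.* Let $W$ be the sum of all irreducible invariant subspaces that meet $K\setminus\{0\}$. We have just seen that $W\ne\{0\}$. Write it as a direct sum $U_1\oplus\cdots\oplus U_k$ of some of these subspaces, and let $P_i$ be the projections onto the $U_i$ in $V=U_1\oplus\cdots\oplus U_k\oplus W^\perp$. Lemmas 5.3(b) and 5.2, applied to $\operatorname{span}(K\cap U)$, give

$$K\cap U\subseteq W\quad\text{for every invariant subspace }U\ne V.\tag{5.3}$$

They also show that $F_i\doteq K\cap U_i$ is an irreducible symmetric cone in $U_i$, whose relative interior is an orbit.

By Lemma 5.3(a), $0\notin P_i(\operatorname{int}K)$, so the closure of $P_iK$ is not $U_i$. Its lineality space is invariant, and hence zero. This closure is thus a proper invariant cone containing $F_i$, and it equals $F_i$ by Lemma 2.1(d). With $F\doteq F_1+\cdots+F_k$, we obtain

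$$F\subseteq K\subseteq F+W^\perp.$$

Since $K$ is not symmetric, $W\ne V$. So $G$ is transitive on $\operatorname{ri}F$ by Lemma 5.3(b), and $K\cap W^\perp=\{0\}$ by (5.3).

Next we show that $\dim W^\perp=1$. A nonzero $X\in\mathfrak p$ cannot vanish on $W$, since one of $\pm X$ would then have a top eigenvector in $K\cap W^\perp$. Write $e_0=e+v_0$, with $e\in\operatorname{ri}F$ and $0\ne v_0\in W^\perp$. Both terms are annihilated by $\mathfrak k$. An element of $\mathfrak p$ that annihilates $e$ vanishes on $W$, by Lemma 2.1(d) for $F$. Hence the annihilator of $e$ in $\mathfrak g$ is exactly $\mathfrak k$.

By density and transitivity, there is $v\in W^\perp$ with $\dim\mathfrak g(e+v)=m-1$. This dimension equals $\dim W+\dim\mathfrak kv$, so $\mathfrak kv$ is a hyperplane of $W^\perp$. It is orthogonal to both $v$ and $v_0$. Therefore $v\in\mathbb Rv_0$, $\mathfrak kv=0$, and $\dim W^\perp=1$.

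It follows that $K=\{u+zv_0\colon u\in F,\ 0\le z\le\phi(u)\}$, where $\phi$ is finite on $F$ and positive on $\operatorname{ri}F$. If $Av_0=\sigma(A)v_0$ for $A\in G$, then $\phi(Au)=\sigma(A)\phi(u)$. The center acts faithfully on $W$, and by scalars on each $U_i$. So the forms $X\mapsto\operatorname{tr}(X|_{U_i})$ span all linear forms on $\mathfrak g$ that vanish on $\mathfrak s$. Thus $\sigma(A)$ is a product of real powers of the $\operatorname{Det}(A|_{U_i})$. By (2.2) and transitivity,

$$\phi(u)=b\prod_i(\det u_i)^{\theta_i}\quad\text{on }\operatorname{ri}F,$$

with $b>0$ and $\theta_i\in\mathbb R$. Homogeneity gives $\sum_ir_i\theta_i=1$. Since $K+F\subseteq K$, the function $\phi$ is monotone, so $\theta_i\ge0$. If $\theta_i=0$, letting $u_i\to0$ produces a point of $K\cap\ker P_i$ outside $W$, contrary to (5.3). Rescaling $z$ and taking closures completes the proof. ∎

Suppose now that $V$ is irreducible. Then $\mathfrak z=\mathbb RI$ and $V_\Lambda=\mathbb Ry_1$. A compact ideal of $\mathfrak s$ annihilates $e_0$, and hence all of $V$, so there is no nonzero one. Also $\mathfrak s\ne0$, as $m\ge3$. We regard the weights as forms on $\mathfrak a'$. They lie in the convex hull of the Weyl orbit of $\Lambda$, and they differ from $\Lambda$ by elements of the root lattice.

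For $0\ne X\in\mathfrak g_\gamma$, the matrix $[X,X^\top]$ is a positive multiple of the coroot $\gamma^\vee$, and $X,X^\top$ generate a copy of $\mathfrak{sl}_2$ [15, Proposition 6.52]. Since $\langle[X,X^\top]v,v\rangle=\|X^\top v\|^2-\|Xv\|^2$, we have

$$X\mapsto Xv\ \text{ is injective on }\mathfrak g_\gamma\quad\text{if }0\ne v\in V_\mu\text{ and }\langle\gamma,\mu\rangle<0.\tag{5.4}$$

Fix a simple root $\alpha$ with $k\doteq\langle\Lambda,\alpha^\vee\rangle>0$. For $0\ne X\in\mathfrak g_{-\alpha}$, the number $k$ is the largest exponent with $X^ky_1\ne0$. So $k$ is even, by Lemma 5.1(a). The reflection $s_\alpha$ is represented in $G$, and it takes $y_1$ to a point $y_2\in K$ of weight $\Lambda'\doteq\Lambda-k\alpha$.

The next proof compares the tangent spaces at two points with the one at their sum. This is the idea of Terracini's lemma, whose convex version is studied in [22].

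LEMMA 5.6. *If $V$ is irreducible, then $\ell\doteq\dim\mathfrak a'$ equals one.*

*Proof.* Suppose $\ell\ge2$. Choose $H'\in\mathfrak a'$ at which $\alpha$ vanishes and the other simple roots are positive. Its top eigenspace $V'$ is the sum of the weight spaces $V_{\Lambda-t\alpha}$. Points of $V'$ have noncompact stabilizers, so $K\cap V'\subseteq\operatorname{bd}K$. For $y\doteq y_1+y_2$, Lemma 2.1(a) and (3.1) give

$$\mathfrak gy_1+\mathfrak gy_2\subseteq T(y)=\mathfrak gy.\tag{5.5}$$

Let $\Gamma$ be a coset of $\mathbb R\alpha$ or of $\mathbb Zk\alpha$ that contains a root but not zero. We claim that

$$\text{some root in }\Gamma\text{ has nonnegative inner product with }\Lambda\text{ or with }\Lambda'.\tag{5.6}$$

Let $\mathfrak g_\Gamma$ be the sum of the root spaces with roots in $\Gamma$. Grade $V$ by the cosets of the chosen subgroup. The vectors $y_1$ and $y_2$ have the same degree, so (5.5) gives $\mathfrak g_\Gamma y_1+\mathfrak g_\Gamma y_2\subseteq\mathfrak g_\Gamma y$. If (5.6) fails, both spaces on the left have dimension $\dim\mathfrak g_\Gamma$ by (5.4), and hence they coincide. But their sets of weights are $\Lambda+(\Gamma\cap\Sigma)$ and $\Lambda'+(\Gamma\cap\Sigma)$, which are different. This proves (5.6). It has two consequences.

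(i) *If $\gamma$ is a positive root not proportional to $\alpha$, then $\gamma+\mathbb R\alpha$ contains a root orthogonal to $\Lambda$.* Indeed, all roots on this line are positive. If none is orthogonal to $\Lambda$, they all have positive inner product with $\Lambda$. The same then holds for $\Lambda'$, since $s_\alpha$ preserves the line. The opposite line violates (5.6).

(ii) *Every root $\gamma$ orthogonal to $\alpha$ is orthogonal to $\Lambda$.* Indeed, $\gamma$ is the only root in $\gamma+\mathbb Zk\alpha$, because $k\ge2$ and Cartan integers of nonproportional roots have absolute value at most three. Now apply (5.6) to $\pm\gamma$, noting that $\langle\gamma,\Lambda\rangle=\langle\gamma,\Lambda'\rangle$.

By (i), every simple root other than $\alpha$ is orthogonal to $\Lambda$. Since $\mathfrak a'$ acts faithfully, $\Sigma$ is irreducible. Let $\eta=\sum_in_i\alpha_i$ be its highest root, and let $\nu\ge1$ be the coefficient of $\alpha$. By (i), $\eta-\nu\alpha$ is a root. It is the lowest root on its line and $\eta$ is the highest, so $\langle\eta,\alpha^\vee\rangle=\nu$. In the identity

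$$2=\sum_in_i\langle\alpha_i,\eta^\vee\rangle,$$

all terms are nonnegative integers, and the term of $\alpha$ is at least $\nu$. If $\nu=2$, the root $\eta-\alpha$ violates (ii). Hence $\nu=1$. As $\eta$ is a longest root, the term of $\alpha$ equals one, so a second simple root is not orthogonal to $\eta$. Among irreducible root systems, reduced or not, this happens only for $A_\ell$, and $\alpha$ is then an end node [2, Chapter VI].

We may thus write the roots as $\epsilon_i-\epsilon_j$, all of one multiplicity $d$, with $\alpha=\epsilon_1-\epsilon_2$ and $\Lambda=k\epsilon_1$. Let $e'$ be the orthogonal projection of $e_0$ onto $V'$. By Lemma 2.1(c), it is interior to $K\cap V'$ within $V'$. So $V'\subseteq T(e')=\mathfrak ge'$. Taking components in $V'$ gives $V'=\mathfrak g'e'$, where $\mathfrak g'$ is the centralizer of $H'$. Now $\mathfrak g'\cap\mathfrak k$ annihilates $e'$, while

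$$\mathfrak g'\cap\mathfrak p=\mathfrak a\oplus\{X+X^\top\colon X\in\mathfrak g_\alpha\}.$$

The weights of $V'$ lie on a line, so $\dim\mathfrak ae'\le2$. Therefore $\dim V'\le d+2$.

By (5.4), the weights $\Lambda-\alpha$ and $\Lambda'+\alpha$ each have multiplicity at least $d$. Since $V'$ also contains $y_1$ and $y_2$, these two weights coincide and have multiplicity exactly $d$. Thus $k=2$. The weights of $V$ are then the $2\epsilon_i$, of multiplicity one, and the $\epsilon_i+\epsilon_j$ with $i<j$, of multiplicity $d$. Hence $m=\ell+1+d\ell(\ell+1)/2=\dim\mathfrak p$, contrary to (5.2). ∎

PROPOSITION 5.7. *If $V$ is irreducible, then $K$ is isomorphic to one of the cones $\mathcal E_d$.*

*Proof.* The algebra $\mathfrak s$ is simple of real rank one. A matrix commuting with it preserves the generating line $V_\Lambda$, and so is scalar. Thus the complexification of $V$ is irreducible, and it has the $\mathfrak k$-fixed vector $e_0$.

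By the Cartan–Helgason theorem [12, Chapter V, Theorem 4.1], the nontrivial irreducible modules with such a vector form a sequence $M_1,M_2,\dots$, whose highest weights are the positive integer multiples of one weight. Weyl's formula shows that their dimensions increase strictly, and it gives the following values, where $\nu\ge2$.

| $\mathfrak s$ | $\dim\mathfrak s$ | $\dim M_1$ | $\dim M_2$ |
|---|---|---|---|
| $\mathfrak{so}(\nu,1)$ | $\nu(\nu+1)/2$ | $\nu+1$ | $\nu(\nu+3)/2$ |
| $\mathfrak{su}(\nu,1)$ | $\nu(\nu+2)$ | $\nu(\nu+2)$ | $\nu(\nu+1)^2(\nu+4)/4$ |
| $\mathfrak{sp}(\nu,1)$ | $(\nu+1)(2\nu+3)$ | $\nu(2\nu+3)$ | $\nu(\nu+1)(2\nu+1)(2\nu+5)/3$ |
| $\mathfrak f_{4(-20)}$ | $52$ | $26$ | $324$ |

Some $\mathfrak s$-orbit has codimension at most two, so $m\le\dim\mathfrak s+2$. In the first row, $M_1$ is excluded by (5.2), which leaves $M_2$ with $\nu=2$. In the other rows, only $M_1$ is small enough.

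In the second and third rows, $M_1$ consists of the traceless matrices $Y$ that are self-adjoint for a Hermitian form of signature $(\nu,1)$. The invariants $\operatorname{Re}\operatorname{tr}Y^i$, $2\le i\le\nu+1$, are independent, as one sees on real diagonal matrices. So all $\mathfrak s$-orbits have codimension at least $\nu$, and $\nu=2$. We conclude that $m\in\{5,8,14,26\}$, and that $m$ determines $\mathfrak g$ up to conjugation.

Let $\mathcal E$ be the exceptional cone of dimension $m=3d+2$. It satisfies (3.1), and it is not symmetric by Lemma 3.6. Its proper faces have dimension at most $d+2<m-1$, whereas a root-determinant cone has a face of codimension one. So the irreducible case applies to $\mathcal E$ as well. After a linear isomorphism, $K$ and $\mathcal E$ have the same group $G$. After a change of sign, both contain $y_1$, by Lemma 2.1(c). We show that $K=\mathcal E$.

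A point of $\mathcal E$ of rank two is relatively interior to a face of $\mathcal C$ of dimension $d+2$. This face meets $j^\perp$ in a cone of dimension at least two. So the point is a sum of two elements of $\mathcal E$ of rank one. In particular, the set $\mathcal O$ of rank-one elements of $\mathcal E$ consists of the generators of the extreme rays, and $G$ preserves it.

By the proof of Proposition 3.5, each $G$-orbit in $\mathcal O$ is open, and hence closed, in $\mathcal O$. By irreducibility, each such orbit has a point with a nonzero component along $y_1$. Applying $\exp(tH)$, rescaling, and letting $t\to\infty$ shows that $y_1$ is in the closure of the orbit. Since $\mathcal O\cup\{0\}$ is closed, $\mathcal O=Gy_1$. Therefore $\mathcal E\subseteq K$.

In real rank one, the Bruhat decomposition has two cells [15, Theorem 7.40]. So $G$ is transitive on pairs of distinct rays of $Gy_1$, and

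$$\operatorname{bd}\mathcal E\subseteq G(\mathbb R_+y_1+\mathbb R_+y_2).\tag{5.7}$$

By (5.2), $\dim\mathfrak gy_1\le1+\dim\mathfrak n_-=\dim\mathfrak p-1\le m-2$. Thus $\dim S(y_1)\ge2$, by (3.1). The cone $D(y_1)$ is preserved by $\exp(tH)$, so it contains an eigenvector $\lambda$ for the largest eigenvalue of $H$ on $S(y_1)$. The smallest eigenvalue of $H$ on $V$ is simple, with eigenvector $y_2$. Hence $\lambda$ has a different eigenvalue, and it is orthogonal to $y_2$ as well as to $y_1$.

It follows that $\mathbb R_+y_1+\mathbb R_+y_2\subseteq\operatorname{bd}K$, and (5.7) gives $\operatorname{bd}\mathcal E\subseteq\operatorname{bd}K$. So $\operatorname{int}\mathcal E$ is open and closed in $\operatorname{int}K$, and $K=\mathcal E$. ∎

We can now state the main result.

THEOREM 5.8. *A proper cone is admissible if and only if it is isomorphic to a symmetric cone, a root-determinant cone, or one of $\mathcal E_1,\mathcal E_2,\mathcal E_4,\mathcal E_8$. For any other proper cone, any affine $B$, and any $\beta\ge0$, there is a problem with polynomial data, satisfying Assumption* 3.1*, at whose unique solution the multiplier is not the unique minimizer of* (1.1).

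*Proof.* Sufficiency follows from (2.1) and Propositions 3.3 and 3.5. Necessity follows from Proposition 3.3, Lemma 5.2, and Propositions 5.5 and 5.7. The last assertion holds because only the problems (3.2) were used to derive (3.1). ∎

By Lemma 3.6(b), a nonsymmetric cone is not admissible if all faces of its dual are exposed. This excludes the nonsimplicial polyhedral cones, the nonsymmetric homogeneous cones [24], and the nonsymmetric two-sided power cones [17]. It also shows that the number $\dim\mathfrak g$ of bilinear complementarity relations does not decide admissibility. A homogeneous cone has at least $m$ of them, while the admissible cone $\mathcal E_1$ has only $m-1=4$.

## 6. Reformulations with auxiliary variables.

Some of the new cones have simple second-order cone descriptions. For instance, the half cone

$$\{y\in\mathbb R^3\colon y_0\ge\|(y_1,y_2)\|,\ y_2\ge0\}\tag{6.1}$$

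is a root-determinant cone in the variables $u=(y_0+y_1,y_0-y_1)$ and $z=y_2$. The description (6.1) is degenerate at the origin, so [8] does not apply to it. We now ask whether a different description could help.

DEFINITION 6.1. *A* nondegenerate lift *of a proper cone $C\subset\mathbb R^s$ over $\mathcal K$ is a pair of $C^1$ mappings $g\colon\mathbb R^n\to\mathbb R^m$ and $\pi\colon\mathbb R^n\to\mathbb R^s$ such that*

(a) *$\pi(g^{-1}(\mathcal K))=C$;*

(b) *Assumption* 3.1 *holds;*

(c) *for every $a\in\mathbb R^s$, each KKT point of $\min\{\langle a,\pi(x)\rangle\colon g(x)\in\mathcal K\}$ is a global solution.*

Condition (c) excludes false KKT points, such as those created by squared slack variables. It is automatic when $\pi$ is linear and $g^{-1}(\mathcal K)$ is convex. It is a version of the preservation of first-order points studied in [16]. For polytopes, the analogous notion is that of a simple extension, for which Kaibel and Walter [14] proved exponential lower bounds on the size. In the cases below, no size suffices.

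THEOREM 6.2. (a) *A nonsymmetric admissible cone, such as* (6.1)*, has no nondegenerate lift over any $\mathcal K$ whose factors $K_i$ are symmetric.*

(b) *The cone*

$$\mathcal M\doteq\{(y_0,y_1,y_2,y_3)\in\mathbb R^4_+\colon y_1^2\le y_0y_2,\ \ y_2^2\le y_1y_3\},$$

*defined by two rotated second-order cone constraints, has no nondegenerate lift over any $\mathcal K$ whose factors $K_i$ are admissible.*

*Proof.* Let $(g,\pi)$ be a nondegenerate lift of $C$, and take a feasible $x$ with $\pi(x)=0$. Then $a\in C^*$ if and only if $x$ minimizes $\langle a,\pi(\cdot)\rangle$ on the feasible set, and this holds if and only if $x$ is a KKT point. Thus

$$C^*=\{a\colon J\pi(x)^\top a\in Jg(x)^\top D(g(x))\}.$$

By nondegeneracy, $Jg(x)^\top D(g(x))$ is isomorphic to $\prod_iD_{K_i}(g_i(x))\times\mathbb R^p$. So $C^*$ is a linear preimage of this product.

Call a face *twice exposed* if it is an exposed face of an exposed face, where a cone counts as an exposed face of itself. Faces of a product are products of faces, and faces of a linear preimage are preimages of faces. Exposing functionals can be added and pulled back. Hence products and linear preimages preserve the property that all faces are exposed, and also the property that all faces are twice exposed.

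If the $K_i$ are symmetric, it follows that all faces of $C^*$ are exposed. Theorem 5.8 and Lemma 3.6(b) give (a).

Now let the $K_i$ be admissible. By Theorem 5.8 and Lemma 3.6(a), all faces of $D_{K_i}(y)$ are exposed when $y\ne0$. Each proper face of $D_{K_i}(0)=K_i^*$ lies in such a cone, so it is twice exposed. Therefore all faces of $C^*$ are twice exposed.

Let $\mathcal P_k$ be the cone of polynomials of degree at most $k$ that are nonnegative on $[0,\infty)$. By the Markov–Lukács theorem, $\mathcal P_3$ consists of the polynomials $\sigma_0+t\sigma_1$, where $\sigma_0,\sigma_1$ have degree at most two and are nonnegative on $\mathbb R$. Hence $\mathcal M^*=\mathcal P_3$.

For $1\le i\le k$ and $\varepsilon>0$, there is $C_\varepsilon$ with $0\le t^i\le\varepsilon+C_\varepsilon t^k$ on $[0,\infty)$. So a functional that is nonnegative on $\mathcal P_k$ and vanishes at $t^k$ is a multiple of evaluation at zero. The only exposed faces of $\mathcal P_k$ containing $t^k$ are therefore $\mathcal P_k$ and $t\mathcal P_{k-1}$. Using this for $k=3$ and $k=2$, we see that every twice exposed face of $\mathcal P_3$ containing $t^3$ also contains $t^2$. The ray $\mathbb R_+t^3$ is thus a face that is not twice exposed, which proves (b). ∎

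## 7. Conclusions.

The multipliers estimate of [8], with an arbitrary affine matrix function and an arbitrary nonnegative weight, works for a proper cone exactly when the cone is symmetric, is a root-determinant cone, or is one of four exceptional cones, up to isomorphism. For products of these cones, it yields a differentiable penalty function that is exact under the assumptions of Theorem 4.1. Nondegenerate lifts neither reduce the new cones to symmetric ones nor extend the construction to all second-order cone constraints. Two questions remain open here: the convergence rate of a generalized Newton method for the new cones, and the classification when $B$ is a polynomial of higher degree.
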